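\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\tX}{\widetilde X}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Two-Sided Bounds on the Convergence Speed of Spatially Coupled LDPC Ensembles Under Window Decoding on the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under windowed decoding (WD) of spatially coupled low-density parity-check (LDPC) codes, the number $T$ of iterations per window sets the propagation speed $v=1/T$. We study $T$ through density evolution on the binary erasure channel. Peng, Chang, Wang and Yan bounded $v$ under a wave hypothesis, up to a factor $\alpha\in[1,2]$. We obtain $\alpha=1+1/T$ from an inequality that needs no such hypothesis. Below the potential threshold, we also give an explicit necessary condition and an explicit sufficient condition on $T$. The latter assumes a large window, extra iterations in the first window, and a potential gap above a term of order $w^{-2}$, where $w$ is the coupling width. For this decoder we find the least $T$ asymptotically in two regimes near the threshold. In particular, it is $(1+o(1))\,\beta l/(2w\eta)$ for $(l,r)$-regular ensembles with $l\to\infty$ and $l/r\to\beta\in(0,1)$, when the distance $\eta$ to the threshold satisfies $(l/w)^2\ll\eta\ll l/w$.
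\end{abstract}

\section{Introduction}
Spatially coupled low-density parity-check (LDPC) codes go back to Felstr\"om and Zigangirov \cite{FZ}. Their appeal is that belief propagation (BP) decodes them up to nearly the maximum a posteriori (MAP) threshold of the underlying ensemble. Kudekar, Richardson and Urbanke proved this for regular ensembles on the binary erasure channel (BEC) \cite{KRU11}, and a shorter proof by potential functions followed \cite{YJNP}.

Between the BP and MAP thresholds, decoding advances along the chain as a wave, and its speed determines the decoding cost. For full BP, Kudekar, Richardson and Urbanke constructed the wave and bounded its speed from below \cite{KRU15}. Aref, Schmalen and ten Brink gave upper bounds that contain a factor $\alpha$ \cite{AST}. They sketched a proof that $\alpha\le2$ for large coupling width and conjectured $\alpha=1$. For the $(3,6)$ ensemble, the explicit upper and lower bounds differ by a factor of about $22$ even if $\alpha=1$. Formulas for the speed were derived non-rigorously in a continuum limit, by Caltagirone et al.\ for a Curie--Weiss chain \cite{CFMZ} and by El-Khatib and Macris for LDPC codes \cite{EM}.

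Windowed decoding (WD) runs $T$ iterations on $W$ consecutive positions and then moves on by one position. Iyengar et al.\ analyzed its threshold when $T$ is unlimited \cite{ISUW}. Sokolovskii et al.\ modeled finite $T$ using a numerically estimated wave speed \cite{SGB}. The closest work to ours is that of Peng, Chang, Wang and Yan \cite{PCWY}, who carried the upper bounds of \cite{AST} over to the speed $v=1/T$ of WD. Their main theorem assumes that density evolution (DE) becomes an exact wave, and it retains $\alpha\in[1,2]$. They give no value of $T$ that is sufficient for decoding.

In this paper, we bound $T$ from both sides for DE on the BEC. Theorem~\ref{th1} removes the wave hypothesis and gives $\alpha=1+1/T$, so the bound with $\alpha=1$ is valid up to one iteration. Theorems~\ref{th2} and~\ref{th3} give an explicit necessary and an explicit sufficient number of iterations below the potential threshold. Sufficiency assumes a large window, a longer run in the first window, and a potential gap above a term of order $w^{-2}$, where $w$ is the coupling width. For this decoder we then determine the least $T$ up to a factor $1+o(1)$. Theorem~\ref{th4} does so for a fixed bistable ensemble whose potential gap lies between the orders $w^{-2}$ and $w^{-1}$. Theorem~\ref{th5} does so in closed form for regular ensembles of growing degree, in the corresponding range of gaps.

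\section{Preliminaries}
\subsection{LDPC Ensemble}
Let the polynomials $L$ and $R$ be the variable and check degree distributions from the node perspective, with all degrees at least $2$. Put $\lambda=L'/L'(1)$ and $\rho=R'/R'(1)$. For an erasure probability $\epsilon\in(0,1)$, write
\[
f(y)=\epsilon\lambda(y),\qquad g(x)=1-\rho(1-x),\qquad F(y)=\int_0^yf,\qquad G(x)=\int_0^xg .
\]
Both $f$ and $g$ vanish at $0$ and are strictly increasing on $[0,1]$. The function $f$ is convex and $g$ is concave. Uncoupled DE iterates $h=f\circ g$. A \emph{fixed point} always means a fixed point of $h$ in $[0,1]$, and there are finitely many.

\subsection{Spatially Coupled LDPC Ensemble}
We use the ensemble SC-LDPC$(L,R,N,w)$ of \cite{KRU11,PCWY}, with coupling length $N$ and coupling width $w$. Except in Theorem~\ref{th1}, we assume $w\ge2$. If $x_z$ is the erasure probability of a message entering a check node at position $z$, one BP iteration replaces it by
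\[
\Phi(\bx)_z=\frac1w\sum_{k=0}^{w-1}\epsilon_{z-k}\lambda(y_{z-k}),\qquad y_z=\frac1w\sum_{k=0}^{w-1}g(x_{z+k}).
\]
The values computed by WD do not depend on $N$ while the window lies in $\{1,\dots,N\}$. We therefore take $N=\infty$, so $\epsilon_z=\epsilon$ for $z\ge1$ and $\epsilon_z=0$ otherwise. Initially $x_z=1$ for $z\ge1$ and $x_z=0$ otherwise.

\subsection{Window Decoding}
In the $c$th window configuration, DE reads
\begin{equation}\label{DE}
x_z^{(c,t+1)}=\begin{cases}\Phi(\bx^{(c,t)})_z,& c\le z\le c+W-1,\\ x_z^{(c,t)},&\text{otherwise,}\end{cases}
\qquad \bx^{(c+1,0)}=\bx^{(c,T)} .
\end{equation}
As in \cite{SGB}, the first window may run $T_0\ge T$ iterations. We number its states $t=T-T_0,\dots,T$. The decoder of \cite{PCWY} is the case $T_0=T$.

Position $c$ leaves the window with erasure probability $e_c=x_c^{(c,T)}$. Following \cite{ISUW}, we measure success against a target $\delta>0$. Call $T$ \emph{admissible} if for every $\delta>0$ there are $W$ and $T_0$ with $\sup_ce_c\le\delta$. Let $T^*$ be the least admissible $T$, or $\infty$ if there is none. The freedom in $T_0$ is needed here, since for $T_0=T$ the value $e_1$ stays away from $0$ however large $W$ is. Its cost does not grow with $N$. Theorems~\ref{th1} and~\ref{th2} hold for every $T_0$.

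\subsection{Potential Function}
Let $\Psi(x,y)=xy-G(x)-F(y)$. The potential of the uncoupled ensemble \cite{YJNP} is
\[
U(x)=\Psi(x,g(x))=\int_0^{g(x)}g^{-1}-F(g(x)),\qquad U'(x)=g'(x)\,(x-h(x)).
\]
The potential threshold $\epsilon^*$ is the supremum of the $\epsilon$ for which $U\ge0$ on $[0,1]$. For regular ensembles it is the MAP threshold (see \cite[Sec.~II-C]{AST}). If $\epsilon<\epsilon^*$, then $U>0$ on $(0,1]$. The potential of the $c$th window is
\[
U_c(\bx)=\sum_{z=c-w+1}^{c+W-1}\Big(x_zg(x_z)-G(x_z)-\frac{\epsilon_z}{\epsilon}F(y_z)\Big),
\]
which agrees with that of \cite{PCWY} for $c\ge w$. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$.

\section{Bounds on the Convergence Speed}
\subsection{Waves Under WD}
We do not assume that the decoder settles into a wave. Instead we construct a wave that performs at least as well as the decoder. Since a wave moves one position in $T$ iterations, position and time can share one index. For a sequence $X=(X_n)_{n\in\mathbb Z}$ in $[0,1]$, put
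\begin{equation}\label{seq}
p_n=g(X_n),\qquad Y_n=\frac1w\sum_{k=0}^{w-1}p_{n+kT},\qquad q_n=f(Y_n),\qquad \tX_n=\frac1w\sum_{k=0}^{w-1}q_{n-kT},
\end{equation}
and let $\mu_n=p_n-p_{n-1}$ and $\nu_n=q_n-q_{n-1}$.

Let $b\in(0,1]$ satisfy $h(b)\le b$. A \emph{wave of height $b$} is a nondecreasing sequence with
\[
X_n=X_0\ \ (n\le0),\qquad X_{n-1}=\tX_n\ \ (1\le n\le WT),\qquad X_n=b\ \ (n\ge WT).
\]
Then $x_z^{(c,t)}=X_{(z-c+1)T-t}$, $0\le t\le T$, solves (\ref{DE}) with $\epsilon_z\equiv\epsilon$. Since $\tX$ is nondecreasing and at most $h(b)$, a wave satisfies
\begin{equation}\label{super}
\tX_n\le X_{n-1}\qquad\text{for all }n\in\mathbb Z .
\end{equation}

\begin{lemma}\label{wave}
For all $W,T,T_0$ and every such $b$, there is a wave of height $b$ with $X_0\le\liminf_ce_c$.
\end{lemma}
\begin{proof}
Define an order-preserving map $\mathcal M$ by $(\mathcal MX)_n=\tX_{\max(n,0)+1}$ for $n<WT$ and $(\mathcal MX)_n=b$ otherwise. For the decoder, put $V_{zT-t}=\liminf_cx^{(c,t)}_{c-1+z}$ for $z\in\mathbb Z$ and $0\le t\le T$. By (\ref{DE}) this is well defined, $V_n=\liminf_ce_c$ for $n\le0$, and $V_n=1$ for $n\ge WT$. As $\Phi$ is monotone and continuous, $\mathcal MV\le V$. The iterates of $\mathcal M$ started from $b\one_{n\ge WT}$ are nondecreasing in $n$, are bounded by $b$ and by $V$, and increase from one iterate to the next. Their limit is the required wave.
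\end{proof}

\subsection{Bounds on the Convergence Speed Under WD}
\begin{theorem}\label{th1}
Let $w,W,T\ge1$. In every window configuration $c$, for the decoder and for every wave,
\begin{equation}\label{main}
\mathcal D:=\sum_{z=c}^{c+W-1}\rho'(1-x_z^{(c,0)})\big(x_z^{(c,0)}-x_z^{(c,T)}\big)^2\le(T+1)\big(U_c(\bx^{(c,0)})-U_c(\bx^{(c+1,0)})\big).
\end{equation}
For a wave of height $b$, the right side equals $(T+1)(U(b)-U(X_0))$.
\end{theorem}
The proof is in Appendix~\ref{A}. The hypothesis of \cite[Thm.~1]{PCWY} gives $x_z^{(c,T)}=x_{z-1}^{(c,0)}$. Under it, (\ref{main}) is the bound $v\le A_1$ of that theorem with $\alpha=1+1/T$.

The factor $T+1$ cannot be replaced by $T$ in this generality. Take the degenerate case $L=R=x^2$, $w=W=1$, $T=2$. The potential difference divided by $\mathcal D$ is then $(1+\epsilon^2)/(2+2\epsilon)<1/2$.

The next two bounds can be evaluated without running DE. Let $\epsilon<\epsilon^*$, let $x_*>0$ be a fixed point, and put $y_*=g(x_*)$. Define
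\[
\Psi_w(x,y)=\Psi(x,y)-\frac{(y-g(x))(f(y)-x)}{w-1},\qquad
E(x_*)=\frac{\max\{\rho'(1)x_*^2,\ f'(y_*)y_*^2\}}{8w^2}.
\]
For $x\in[0,x_*]$, with $y$ ranging over $[0,y_*]$, let
\begin{align*}
y^+(x)&=\min\{y:\ y\ge g(x),\ f(y)\ge x,\ \Psi_w(x,y)\le U(x_*)\},\\
y^-(x)&=\max\{y:\ y\le g(x),\ f(y)\le x,\ \Psi_w(x,y)\le U(x_*)\},\\
\hat y(x)&=\max\{y:\ F(y)\le y_*x-G(x)+\tfrac{2x_*}{w}(y_*-g(x))+E(x_*)\}.
\end{align*}
The first set contains $y_*$, because $\Psi_w(x,y_*)\le\Psi(x,y_*)\le U(x_*)$. The other two contain $0$. Finally, put
\[
J_-(x_*)=\int_0^{x_*}\big(f(y^+(x))-f(y^-(x))\big)g'(x)\,dx,\qquad
J_+(x_*)=\int_0^{x_*}f(\hat y(x))\,g'(x)\,dx .
\]
The definitions give $f(y^+)-f(y^-)\ge|x-h(x)|$ and $f(\hat y)\le x_*$. Hence
\begin{equation}\label{crude}
J_-(x_*)\ge\int_0^{x_*}|U'|,\qquad J_+(x_*)\le x_*y_* .
\end{equation}

\begin{theorem}\label{th2}
Let $\epsilon<\epsilon^*$ and let $x_*>0$ be any fixed point. For all $W,T,T_0$, with $\delta=\liminf_ce_c$,
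\[
w(T+1)\,U(x_*)\ge J_-(x_*)-(w+\rho'(1))\,\delta .
\]
In particular, $T^*\ge \dfrac{J_-(x_*)}{wU(x_*)}-1$.
\end{theorem}

\begin{theorem}\label{th3}
Let $\epsilon<\epsilon^*$, and suppose that
\[
wT\,\big(U(x_*)-E(x_*)\big)>J_+(x_*)\qquad\text{for every fixed point }x_*>0 .
\]
Then $T$ is admissible. For each $\delta>0$, every sufficiently large $W$ gives $\sup_ce_c\le\delta$ with $T_0=WT$.
\end{theorem}
The proofs are in Appendices~\ref{B} and~\ref{C}. Neither theorem restricts the number of fixed points.

To compare with earlier bounds, suppose that the fixed points are $0$, an unstable $x_b$ and a stable $x_d$. Then (\ref{crude}) gives $J_-(x_d)\ge2U(x_b)-U(x_d)$, which is the denominator of \cite[Thm.~2]{AST} in the limit $w\to\infty$. It also gives $J_+(x_d)\le x_dg(x_d)$, which is the denominator in the leading term of the lower bound of \cite{KRU15} on the speed of full BP.

The denominator $B_1$ in \cite[Thm.~2]{PCWY} is $2U(x_b)-U(x_d)-Dx_d/w$ plus two terms of the form $WU'(x)^2/D$, where $D=\max_{[0,x_d]}|U''|$. The derivation given there yields $1/W$ in place of $W$ in these terms. With that correction, $B_1\le J_-(x_d)$ for $W\ge w$, because $|U'|\le Dx_d/2$ on $[0,x_d]$. Up to one iteration, Theorem~\ref{th2} thus enlarges the denominator and removes $\alpha$. It also replaces the numerator $U(1)$ of \cite{PCWY} by the smaller $U(x_d)$.

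\subsection{The Speed Near the Threshold}
Call the ensemble \emph{bistable} if $\epsilon^*<1$ and, at $\epsilon=\epsilon^*$, there are exactly three fixed points $0<x_b<x_d$, with $h'(0)<1$, $h'(x_d)<1$ and $U(x_d)=0$. Regular ensembles with $3\le l<r$ are bistable (Appendix~\ref{E}). With $f$ taken at $\epsilon^*$, define
\[
(\Phi_\infty\chi)(\xi)=\int_0^1f\Big(\int_0^1g(\chi(\xi+a-a'))\,da\Big)da' .
\]
A \emph{front} is a continuous nondecreasing function on $\mathbb R$ with limits $0$ and $x_d$. There is a front $\chi$ with $\Phi_\infty\chi=\chi$, unique up to translation. Such existence and uniqueness results are due to \cite{KRU15,EMRU}; Appendix~\ref{D} includes the version we need. Put
\[
K=\int_{\mathbb R}\rho'(1-\chi(\xi))\,\chi'(\xi)^2\,d\xi .
\]

\begin{theorem}\label{th4}
Fix a bistable ensemble. Let $w\to\infty$ and $\epsilon\uparrow\epsilon^*$. Let $x_\epsilon$ be the largest fixed point at $\epsilon$, and suppose that $\Delta=U(x_\epsilon)$ satisfies $w^{-2}\ll\Delta\ll w^{-1}$. Then
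\[
T^*\sim\frac{K}{w\Delta}.
\]
Moreover, for $T=T^*$ there are window sizes and waves of height $x_\epsilon$ with $X_0\le1/w$. For any such waves, the ratio of the two sides of (\ref{main}) tends to $1$.
\end{theorem}
The speed $w\Delta/K$ is the one predicted for full BP in \cite{EM}, evaluated at the threshold profile. Theorem~\ref{th4} proves that, in this regime, WD attains it and cannot exceed it asymptotically. For large degrees, the explicit constants $J_-$ and $J_+$ have the same limit, and no profile has to be computed.

\begin{theorem}\label{th5}
Consider SC-LDPC$(x^l,x^r,\infty,w)$ ensembles with $l\to\infty$ and $l/r\to\beta\in(0,1)$. Suppose that $\eta=\epsilon^*-\epsilon>0$ satisfies $(l/w)^2\ll\eta\ll l/w$. Then $J_-$ and $J_+$, taken at the largest fixed point, both tend to $\beta/2$, and
\[
T^*\sim\frac{\beta\,l}{2w\eta}.
\]
\end{theorem}
The proofs are in Appendices~\ref{D} and~\ref{E}.

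\section{Numerical Comparison}
The numbers in this section are illustrations and are not used in any proof. Consider the $(3,6)$ ensemble, for which $\epsilon^*\approx0.48815$. To leading order, each bound in Table~\ref{tab} compares $1/v$ with $J/(wU(x_d))$ for some constant $J$. The table lists $J$ with $1/w$ set to $0$ and $\epsilon=\epsilon^*$. The two integrals were evaluated by Simpson's rule. The ratio between the sufficient and the necessary constant falls from about $22\alpha$ to about $2$.

\begin{table}[h]
\caption{Constants in the explicit bounds for the $(3,6)$ ensemble}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & necessary & sufficient\\ \hline
full BP \cite{AST,KRU15} & $0.018/\alpha$ & $0.41$\\ \hline
WD, Theorems~\ref{th2} and~\ref{th3} & $0.13$ & $0.27$\\ \hline
\end{tabular}
\end{table}

The formula of Theorem~\ref{th5} is close to published DE values even outside the range in which it is proved. For $\epsilon=0.465$ and $w=4$ it gives $8.1$, while \cite[Table~I]{PCWY} reports $T=7$ for $W=16$ and $18$. For $\epsilon=0.475$ and $w=2,4,8$ it gives $28.5$, $14.3$ and $7.1$. The reciprocals of the full BP speeds in \cite[Table~I]{AST} are $28.6$, $12.7$ and $6.3$.

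\section{Conclusion}
We have bounded the number of iterations per window on the BEC from both sides, and determined it asymptotically in two regimes near the threshold. Our sufficient condition does not quantify the window size, and it does not apply when the potential gap is below the term $E=O(w^{-2})$. These two questions, and the extension to other channels, are left for future work.

\appendices
\section{Proof of Theorem \ref{th1}}\label{A}
As in \cite{AST,PCWY}, we add up the decrease of the potential over $T$ iterations. In place of their Taylor estimate, we keep a term that links consecutive iterations.

Every state satisfies $\Phi(\bx)\le\bx$. For a wave this follows from (\ref{super}). For the decoder it holds initially. If it holds for $\bx$, then the next state $\bx'$ has $\Phi(\bx)\le\bx'\le\bx$, so $\Phi(\bx')\le\Phi(\bx)\le\bx'$.

For bounded functions on $[0,1]$, put
\[
\langle a,a'\rangle=\iint a(s)\,a'(s')\,g'(\max(s,s'))\,ds\,ds' .
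\]
This form is positive semidefinite, because $g'(\max(s,s'))=g'(1)+\int_0^1\one_{s\le\theta}\one_{s'\le\theta}\,|g''(\theta)|\,d\theta$. We identify an interval with its indicator function. If $I=[a,b]$ and $I'$ lies to the left of $I$, then
\begin{equation}\label{norm}
\|I\|^2=2\int_a^b(s-a)g'(s)\,ds\ge g'(b)(b-a)^2,\qquad\langle I,I'\rangle=|I'|\int_Ig' .
\end{equation}

Let $\bx'$ follow $\bx$ in window $c$. Convexity of $f$ gives $F(y_z)-F(y_z')\le\frac12(f(y_z)+f(y'_z))(y_z-y_z')$. Multiply by $\epsilon_z/\epsilon$, sum over $z$, and exchange the order of summation. The right side becomes $\frac12\sum_z(\Phi(\bx)_z+\Phi(\bx')_z)(g(x_z)-g(x'_z))$. Only positions in the window contribute, and there $\Phi(\bx)_z=x_z'$. Since $(xg-G)'=xg'$, we obtain
\begin{align}
U_c(\bx)-U_c(\bx')&\ge\sum_z\int_{x'_z}^{x_z}\Big(s-\frac{x'_z+\Phi(\bx')_z}{2}\Big)g'(s)\,ds\notag\\
&=\frac12\sum_z\Big(\big\|[x'_z,x_z]\big\|^2+\big\langle[x'_z,x_z],[\Phi(\bx')_z,x'_z]\big\rangle\Big).\label{step}
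\end{align}

Fix $z$ in the window. Let $S_t=[x_z^{(c,t+1)},x_z^{(c,t)}]$ for $0\le t<T$, and let $S_{-1}=S_T=0$. When (\ref{step}) is summed over $t$, position $z$ contributes at least
\[
\frac12\sum_{t=0}^{T-1}\big(\|S_t\|^2+\langle S_t,S_{t+1}\rangle\big)=\frac14\sum_{t=0}^{T}\|S_{t-1}+S_t\|^2\ge\frac1{T+1}\Big\|\sum_{t=0}^{T-1}S_t\Big\|^2 ,
\]
by convexity of $\|\cdot\|^2$. The last sum is the interval $[x_z^{(c,T)},x_z^{(c,0)}]$. Now (\ref{norm}) and $g'(x)=\rho'(1-x)$ give (\ref{main}).

For a wave, $\bx^{(c+1,0)}$ is $\bx^{(c,0)}$ shifted by one position, so the potential difference telescopes to $U(b)-U(X_0)$. \qed

\section{Proof of Theorem \ref{th2}}\label{B}
Write $U_*=U(x_*)$. By Lemma~\ref{wave}, there is a wave of height $x_*$ with $X_0\le\delta$. Only finitely many $\mu_n$ and $\nu_n$ are nonzero. We bound the steepness of this wave from above by the potential, and from below at each level $x$.

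(1) \emph{The upper bound.} Let $I_n=[X_{n-1},X_n]$ and $C_k=\sum_n\langle I_n,I_{n-k}\rangle\ge0$. Sum (\ref{step}) over one window and use $\tX_{n-1}\le X_{n-2}$. This gives $\frac12(C_0+C_1)\le U_*-U(X_0)\le U_*$. Apply the Cauchy--Schwarz inequality to the sequences $(I_n)$ and $(I_n+I_{n-1})$ and their shifts:
\[
C_T\le C_0\le2U_*,\qquad C_{k-1}+2C_k+C_{k+1}\le2(C_0+C_1)\le4U_*\quad(k\ge1).
\]
Summing the second inequality over $1\le k\le T$ gives $4\sum_{k=1}^TC_k+C_0-C_1-C_T\le4TU_*$. Add $C_0+C_1+C_T\le4U_*$ and use (\ref{norm}) to get
\begin{equation}\label{diss}
\sum_i\int_{I_i}(x-X_{i-1-T})\,g'(x)\,dx=\frac{C_0}2+\sum_{k=1}^TC_k\le(T+1)U_* .
\end{equation}

(2) \emph{A local inequality.} This step is a one-sided discrete form of the spatial integration argument of \cite{KRU15}, and it uses the function
\[
\phi(p,q)=\int_0^pg^{-1}+\int_0^qf^{-1}-pq
\]
from that paper. This function is convex in $q$, and $\phi(y_*,x_*)=U_*$. With $\kappa=w/(w-1)$, direct expansion gives
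\begin{equation}\label{phi}
\Psi_w(x,y)=\phi(g(x),f(y))-\kappa\,(y-g(x))(f(y)-x).
\end{equation}
Let $\omega(d)=\frac1w\#\{0\le k<w:kT>d\}$. It is nonincreasing, equals $1$ for $d<0$, and vanishes for $d\ge(w-1)T$. For $d\ge0$ we have $\kappa\omega(d)=\big(1-\lfloor d/T\rfloor/(w-1)\big)_+$, so
\begin{equation}\label{subm}
\omega(d+d')\le\kappa\,\omega(d)\,\omega(d')\qquad(d,d'\ge0).
\end{equation}
By (\ref{seq}), for all integers $i$ and $j$,
\begin{equation}\label{rep}
\tX_n-q_j=\sum_m\nu_m\big(\one_{m>j}-\omega(n-m)\big),\qquad
Y_{m-1}-p_i=\sum_n\mu_n\big(\omega(n-m)-\one_{n\le i}\big).
\end{equation}
Lower Riemann sums for $g^{-1}$ and $f^{-1}$, together with (\ref{super}), give
\begin{align*}
U_*-\phi(p_i,q_j)&\ge\sum_{n>i}\mu_n\tX_n+\sum_{m>j}\nu_mY_{m-1}-(y_*x_*-p_iq_j)\\
&=\sum_{n>i}\mu_n(\tX_n-q_j)+\sum_{m>j}\nu_m(Y_{m-1}-p_i)-\sum_{n>i,\,m>j}\mu_n\nu_m .
\end{align*}
Substitute (\ref{rep}). The terms with $n>i$ and $m>j$ cancel, which leaves
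\begin{equation}\label{local}
\phi(p_i,q_j)-U_*\le\sum_{n>i,\,m\le j}\mu_n\nu_m\,\omega(n-m)+\sum_{n\le i,\,m>j}\mu_n\nu_m\,\big(1-\omega(n-m)\big).
\end{equation}

In the remaining steps, $1\le i\le WT$ and $x=(1-\tau)X_{i-1}+\tau X_i$ with $\tau\in[0,1]$. Put $q=(1-\tau)q_i+\tau q_{i+1}$.

(3) \emph{We show that $f(y^+(x))\le q$.} For $j\in\{i,i+1\}$, the second sum in (\ref{local}) vanishes. In the first sum, $n-m\ge(n-i-1)+(j-m)$. So (\ref{subm}) and (\ref{rep}) give
\[
\phi(p_i,q_j)-U_*\le\kappa\,(Y_i-p_i)(q_j-\tX_j),
\]
where both factors are nonnegative. If $i<WT$, then $x=(1-\tau)\tX_i+\tau\tX_{i+1}$. Hence $q\ge x$, and convexity gives
\[
\phi(p_i,q)-U_*\le\kappa\,(Y_i-p_i)(q-x).
\]
Both conclusions also hold for $i=WT$, where $Y_i=p_i=y_*$ and $q=x_*$. Next,
\[
\phi(g(x),q)-\phi(p_i,q)=\int_{g(x)}^{p_i}(q-g^{-1})\le(p_i-g(x))(q-x).
\]
Let $y=f^{-1}(q)$, so that $y\ge Y_i\ge g(x)$. Adding the last two displays and using (\ref{phi}) gives $\Psi_w(x,y)\le U_*$. Thus $y^+(x)\le y$.

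(4) \emph{We show that $f(y^-(x))\le q_{i-wT}$.} Apply (\ref{local}) to the pair $(i-1,j)$ with $j=i-1-(w-1)T$. The first sum vanishes. In the second, replacing $k$ by $w-1-k$ in the definition of $\omega$ shows that
\[
1-\omega(n-m)=\omega\big((i-1-n)+(m-j-1)\big).
\]
By (\ref{seq}),
\[
\sum_{n\le i-1}\mu_n\,\omega(i-1-n)=p_{i-1}-Y_j,\qquad \sum_{m>j}\nu_m\,\omega(m-j-1)=\tX_{i-1}-q_j\le x-q_j .
\]
In particular $Y_j\le g(x)$ and $q_j\le x$. By (\ref{subm}), $\phi(p_{i-1},q_j)-U_*\le\kappa(p_{i-1}-Y_j)(x-q_j)$. Also
\[
\phi(g(x),q_j)-\phi(p_{i-1},q_j)=\int_{p_{i-1}}^{g(x)}(g^{-1}-q_j)\le(g(x)-p_{i-1})(x-q_j).
\]
Adding these gives $\Psi_w(x,Y_j)\le U_*$, so $y^-(x)\ge Y_j$. What this step yields is therefore the \emph{lower} bound
\begin{equation}\label{lowside}
f(y^-(x))\ge q_j\ge q_{i-wT},
\end{equation}
since $j\ge i-wT$. The inequality in the heading of this step is to be read in this direction, and only (\ref{lowside}) is used below.

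(5) \emph{Integration.} We have $\nu_{i+1}\le w(\tX_{i+1}-\tX_i)\le w(X_i-X_{i-1})$ and $q_i-q_{i-wT}=w(X_{i-1}-\tX_{i-T})$. Moreover $\tX_{i-T}\ge X_{i-1-T}-X_0$: for $i>T$ we have $\tX_{i-T}=X_{i-1-T}$, and for $i\le T$ the right side is $0$. Step (3) and (\ref{lowside}) therefore give
\[
f(y^+(x))-f(y^-(x))\le\tau\nu_{i+1}+q_i-q_{i-wT}\le w\,(x-X_{i-1-T}+X_0)\qquad(x\in I_i).
\]
Integrate against $g'$, sum over $i$, and apply (\ref{diss}). The interval $[X_0,x_*]$ contributes at most $w(T+1)U_*+w\delta$ to $J_-(x_*)$. The interval $[0,X_0]$ contributes at most $g(X_0)\le\rho'(1)\delta$. This proves the first claim. For admissible $T$, let $\delta\to0$. \qed

\section{Proof of Theorem \ref{th3}}\label{C}
A \emph{barrier} is a nondecreasing sequence in $[0,1]$ that satisfies (\ref{super}), is constant for $n\le0$, and equals $1$ for large $n$. Given a barrier, take any $W$ with $X_{WT}=1$, and let $T_0=WT$. We claim that the decoder satisfies
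\[
x_z^{(c,t)}\le X_{(z-c+1)T-t}.
\]
This holds for the initial state, where $c=1$ and $t=T-WT$. Inside the window it is preserved by (\ref{super}). To the right of the window the bound equals $1$. To the left, $x_z=0$ if $c=1$, and the bound is constant in $t$ if $c>1$. The claim follows by induction, and it gives $e_c\le X_0$ for all $c$.

It is therefore enough to find barriers with arbitrarily small $X_0$. Below we write $\nabla a_n=a_n-a_{n-T}$ and $\bar a_n=(a_n+a_{n-T})/2$. A primed sum runs over one residue class modulo $T$. For a smooth convex $\varphi$ on $[a,b]$, the trapezoid rule exceeds the integral by
\begin{equation}\label{trap}
\frac12\int_a^b(s-a)(b-s)\varphi''(s)\,ds\ \in\ \Big[0,\ \frac{(b-a)^2}8\big(\varphi'(b)-\varphi'(a)\big)\Big].
\end{equation}

\begin{lemma}\label{slow}
Let $\epsilon<\epsilon^*$, and let $U(x_*)>E(x_*)$ for every fixed point $x_*>0$. Suppose that there are no barriers with arbitrarily small $X_0$. Then there is a nondecreasing $X$, whose limits are $0$ and a fixed point $x_*>0$, such that $\tX_n\le X_n\le\tX_{n+1}$ for all $n$ and
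\begin{equation}\label{force}
T\big(U(x_*)-E(x_*)\big)\le\frac12\sum_i\mu_i\big(\tX_{i+T}-\tX_{i-T}\big).
\end{equation}
\end{lemma}
\begin{proof}
Take $\delta>0$ so small that no barrier has $X_0\le\delta$, and take an integer $M\ge1$. Consider pairs $(s,\gamma)$, where $\gamma\in[0,1]$ and $s$ is nondecreasing with $s_m=\delta$ for $m\le0$ and $s_m=1$ for $m>M$. Put
\begin{equation}\label{interp}
Z_n=\frac1w\sum_{k=0}^{w-1}s_{n-kT},\qquad X_n=(1-\gamma)Z_n+\gamma Z_{n+1},
\end{equation}
and compute $q$ from $X$ by (\ref{seq}). Replace $s_m$ by $\max(\delta,q_m)$ for $1\le m\le M$, and replace $\gamma$ by the point of $[0,1]$ nearest to $\gamma+\delta-q_0$. This is a continuous map of a finite-dimensional compact convex set into itself. By Brouwer's theorem it leaves some pair unchanged.

If that pair had $q_0<\delta$, then $\gamma=1$ and $s\ge q$, so $X_{n-1}=Z_n\ge\tX_n$. A shift of $X$ would then be a barrier with $X_0=\delta$. Hence $q_0\ge\delta$. It follows that $s_m=q_m$ for $1\le m\le M$, and that $\gamma=0$ or $q_0=\delta$.

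Let $M\to\infty$ along a subsequence on which $(s,\gamma)$ converges pointwise. In the limit $s_m=q_m$ for all $m\ge1$, so $s_\infty$ is a positive fixed point. Also $s\le q+\delta$, and either $\gamma=0$ or $s\ge q$.

Let $x_1$ be the least positive fixed point. Since $U>0$, we have $h(x)<x$ on $(0,x_1)$. For $\delta<x_1/2$, shift the indices so that $s_0\le x_1/2<s_1$. Now let $\delta\to0$ along a convergent subsequence. The limit satisfies (\ref{interp}), $s\le q$, and $s_m=q_m$ for $m\ge1$. Either $\gamma=0$ or $s=q$. Its upper limit $x_*=s_\infty$ is a positive fixed point. Its lower limit $a\le x_1/2$ satisfies $a\le h(a)$, so $a=0$.

Let $d=X-\tX$. Then $d_n\le X_n-Z_n=\gamma(Z_{n+1}-Z_n)$. Both $g^{-1}$ and $f$ are convex, and $\nabla Y_n=\frac1w\sum_k\nabla p_{n+kT}\le y_*/w$. The trapezoid rule and (\ref{trap}) give, for each residue class,
\[
U(x_*)=\int_0^{y_*}g^{-1}-F(y_*)\le{\sum_n}'\bar X_n\nabla p_n-{\sum_n}'\bar q_n\nabla Y_n+E(x_*)={\sum_n}'\bar d_n\nabla p_n+E(x_*).
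\]
Adding over the $T$ classes, we get
\[
T\big(U(x_*)-E(x_*)\big)\le\frac12\sum_i\mu_i\sum_{n=i-T}^{i+T-1}d_n\le\frac\gamma2\sum_i\mu_i(Z_{i+T}-Z_{i-T}).
\]
The left side is positive, so $\gamma>0$. Hence $s=q$ and $Z=\tX$, which proves the lemma.
\end{proof}

Assume the hypothesis of Theorem~\ref{th3}, and suppose that the required barriers do not exist. Take $X$ from Lemma~\ref{slow}. Let $H(x)=y_*x-G(x)$ and $\pi_n=y_*-p_n\ge0$. Fix $m$ and sum over its residue class:
\begin{align*}
F(Y_m)&\le{\sum_{n\le m}}'\bar q_n\nabla Y_n=\frac1w{\sum_{n\le m}}'\bar q_n\big(\pi_{n-T}-\pi_{n+(w-1)T}\big)
\le\frac1w{\sum_{n\le m}}'\pi_{n-T}\big(\bar q_n-\bar q_{n-wT}\big)\\
&=\frac12{\sum_{n\le m}}'\pi_{n-T}\big(\nabla\tX_n+\nabla\tX_{n-T}\big)
\le{\sum_{n\le m}}'\bar\pi_n\nabla\tX_n\le H(\tX_m)+E(x_*).
\end{align*}
The first inequality is convexity of $f$. The second and third shift the summation index and drop boundary terms of known sign; the boundary terms at $-\infty$ vanish because $q_n\to0$. The last uses $\pi_n\le y_*-g(\tX_n)$, and (\ref{trap}) for $H'=y_*-g$ with steps $\nabla\tX_n\le x_*/w$.

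Let $x\in[X_{i-1},X_i]$. Then $\tX_{i+T}\le\tX_{i-T}+2x_*/w\le x+2x_*/w$. As $H$ is concave and increasing on $[0,x_*]$,
\[
H(\tX_{i+T})\le H(x)+\frac{2x_*}w\,(y_*-g(x)).
\]
Hence $Y_{i+T}\le\hat y(x)$. Finally, $\tX_{i+T}-\tX_{i-T}\le2q_{i+T}/w$, so (\ref{force}) gives
\[
wT\big(U(x_*)-E(x_*)\big)\le\sum_i\mu_iq_{i+T}\le\sum_i\int_{X_{i-1}}^{X_i}f(\hat y(x))\,g'(x)\,dx=J_+(x_*).
\]
This contradicts the hypothesis. \qed

\section{Proof of Theorem \ref{th4}}\label{D}
In statements about functions of $\xi$, the functions $f$, $h$ and $U$ are taken at $\epsilon^*$. There $U>0$ on $(0,x_d)$ and $h(x)>x$ on $(x_b,x_d)$. For a nondecreasing Lipschitz $\zeta:\mathbb R\to[0,1]$,
\begin{equation}\label{cont}
\int(\zeta-\Phi_\infty\zeta)\,dg(\zeta)=U(\zeta(\infty))-U(\zeta(-\infty)).
\end{equation}
Indeed, Fubini's theorem gives $\int\Phi_\infty\zeta\,dg(\zeta)=\int f(Y)\,dY$, where $Y(\xi)=\int_0^1g(\zeta(\xi+a))\,da$. We also need the following application of the sliding method \cite{BN}.

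\begin{lemma}\label{slide}
Let $\chi$ and $\zeta$ be fronts with $\Phi_\infty\chi=\chi$ and $\Phi_\infty\zeta\le\zeta$. Then $0<\chi<x_d$, and $\zeta$ is a translate of $\chi$.
\end{lemma}
\begin{proof}
Suppose that continuous functions $\zeta_1\le\zeta_2$ satisfy $\zeta_1\le\Phi_\infty\zeta_1$ and $\Phi_\infty\zeta_2\le\zeta_2$, and agree at some $\xi$. As $f$ and $g$ are strictly increasing, they agree on $[\xi-1,\xi+1]$, and hence everywhere. Comparing $\chi$ with the constants $0$ and $x_d$ gives $0<\chi<x_d$.

Since $h'(0)<1$ and $h'(x_d)<1$, there is $\sigma>0$ with the following property. If, on $[\xi-1,\xi+1]$, two functions both take values in $[0,2\sigma]$ or both in $[x_d-2\sigma,x_d]$, and differ by at most $m$, then their images under $\Phi_\infty$ differ at $\xi$ by at most $(1-\sigma)m$. Choose $S>1$ so that $\chi(\xi)$ is within $\sigma$ of its respective limit for $|\xi|\ge S-1$.

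The function $m(a)=\sup_\xi(\chi(\xi)-\zeta(\xi+a))$ is continuous and nonincreasing, with limits $x_d$ and $0$. If $0<m(a)\le\sigma$, the supremum is attained at some $\xi_a$. Since $\zeta(\cdot+a)\ge(\chi-m(a))_+$,
\[
m(a)\le\Phi_\infty\chi(\xi_a)-\Phi_\infty\big[(\chi-m(a))_+\big](\xi_a).
\]
This forces $|\xi_a|\le S$. For large $a$ we have $\chi(S)<\zeta(a-S)$, so $m(a)=0$. Let $a_0$ be the least zero of $m$. Then $\chi\le\zeta(\cdot+a_0)$, with equality at any limit point of $\xi_a$ as $a\uparrow a_0$. By the first paragraph the two functions coincide.
\end{proof}

As $\epsilon\uparrow\epsilon^*$, the positive fixed points lie in $[x_b,x_d]$ and approach $x_b$ or $x_d$. Only $x_\epsilon$ approaches $x_d$, since $h'(x_d)<1$. Because $E=O(w^{-2})\ll\Delta$, eventually $U>E$ at all of them, so $T^*<\infty$ by Theorem~\ref{th3}. By Theorem~\ref{th2} and (\ref{crude}), $T^*\to\infty$. It is enough to prove the asymptotic claims along a subsequence of any given subsequence.

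We use one compactness fact twice. If $X$ is nondecreasing, then so is $\tX$, and $\tX_{n+T}-\tX_n\le1/w$. Let $n_0$ be the index at which $\tX$ crosses a level $\theta$, and view $\tX$ as a function of $\xi=(n-n_0)/(wT)$. A subsequence converges locally uniformly to a nondecreasing $1$-Lipschitz function with value $\theta$ at $0$. The averages in (\ref{seq}) are Riemann sums for the integrals in $\Phi_\infty$.

(1) \emph{Upper bound.} The value $T=T^*-1$ is not admissible, so Lemma~\ref{slow} provides a sequence $X$. Take $\theta=x_b/2$. Since $\tX_n\le X_n\le\tX_{n+1}$, the sequences $X$ and $\tX$ have the same limit $\chi$, and $\Phi_\infty\chi=\chi$. The values $\chi(\pm\infty)$ are fixed points, so $\chi(-\infty)=0$. By (\ref{cont}), $U(\chi(\infty))=0$, so $\chi(\infty)=x_d$. Thus $\chi$ is a stationary front, unique up to translation by Lemma~\ref{slide}, and eventually $x_*=x_\epsilon$.

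Let $Q(\xi)=f(\int_0^1g(\chi(\xi+a))\,da)$. Then, locally uniformly,
\begin{equation}\label{slope}
w(\tX_n-\tX_{n-T})=q_n-q_{n-wT}\longrightarrow Q(\xi)-Q(\xi-1)=\chi'(\xi),
\end{equation}
and the left side is at most $1$. The masses $\mu_i$ converge weakly to $dg(\chi)$. No mass escapes, because their total $g(x_\epsilon)$ tends to $g(x_d)$. So $w$ times the right side of (\ref{force}) tends to $\int\chi'\,dg(\chi)=K$. As $E\ll\Delta$ and $w\Delta\to0$, we get $\limsup w(T^*+1)\Delta\le K$.

(2) \emph{Lower bound.} Let $T=T^*$. By admissibility and Lemma~\ref{wave}, for some $W$ there is a wave of height $x_\epsilon$ with $X_0\le1/w$. Take any such wave. Fix $\theta\in(x_b,x_d)$ and let $\zeta$ be a limit of $\tX$. Applying the monotone map $X\mapsto\tX$ to the inequality $\tX\le X$ and passing to the limit gives $\Phi_\infty\zeta\le\zeta$.

Hence $h(\zeta(\infty))\le\zeta(\infty)$ with $\zeta(\infty)\in[\theta,x_d]$, so $\zeta(\infty)=x_d$. By (\ref{cont}), $U(\zeta(-\infty))\le0$, so $\zeta(-\infty)=0$. By Lemma~\ref{slide}, $\zeta$ is a translate of $\chi$ and $0<\zeta<x_d$.

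On the other hand, $\tX_n\le1/w$ for $n\le1$, and $\tX_n=x_\epsilon$ for $n\ge(W+w)T$. So the two ends of the window tend to $-\infty$ and $+\infty$ in the coordinate $\xi$. On each bounded range of $\xi$ we therefore eventually have $X_n=\tX_{n+1}$, and (\ref{slope}) holds with $\zeta$ in place of $\chi$. Now
\[
w\mathcal D=\frac1w\sum_{z=1}^Wg'(X_{zT})\,\big(w(X_{zT}-X_{(z-1)T})\big)^2
\]
is a Riemann sum with nonnegative terms, so $\liminf w\mathcal D\ge K$. By Theorem~\ref{th1},
\[
w\mathcal D\le w(T^*+1)\big(\Delta-U(X_0)\big)\le w(T^*+1)\Delta .
\]
By step (1), all three quantities tend to $K>0$. This proves both claims. \qed

\section{Proof of Theorem \ref{th5}}\label{E}
Here $f(y)=\epsilon y^{l-1}$, $F(y)=\epsilon y^l/l$, $g(x)=1-(1-x)^{r-1}$ and $x-G(x)=(1-(1-x)^r)/r$. For $3\le l<r$, the ratio
\[
\frac{xh'(x)}{h(x)}=\frac{(l-1)(r-1)}{\sum_{k=0}^{r-2}(1-x)^{-k}}
\]
is strictly decreasing. So there are at most two positive fixed points, and if there are two, then $h'<1$ at the larger. Also $h'(0)=0$ and $U(1)=1/r-\epsilon/l$. Hence $\epsilon^*<1$, and at $\epsilon^*$ the potential has an interior minimum of value $0$, preceded by a maximum. This shows that these ensembles are bistable.

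(1) \emph{The potential gap.} Let $l$ be large and $\epsilon\in[\beta/2,1)$. Then $h(\beta/4)>\beta/4$, so there are two positive fixed points $x_b<\beta/4<x_d$, which in this appendix depend on $\epsilon$. Since $(1-x_d)^r$ is exponentially small, uniformly in $\epsilon$ we have
\[
g(x_d)^l\to1,\qquad x_d=\epsilon+o(1),\qquad lU(x_d)=\beta-\epsilon+o(1).
\]
The minimum of $U$ is $\min\{0,U(x_d)\}$. So $\epsilon^*\to\beta$, and $U(x_d)=0$ at $\epsilon^*$. Because $U'(x_d)=0$, the derivative of $U(x_d)$ with respect to $\epsilon$ is $-g(x_d)^l/l$. The hypothesis implies $l/w\to0$ and $\eta\to0$. At $\epsilon=\epsilon^*-\eta$ we thus have
\begin{equation}\label{gap}
x_d\to\beta,\qquad U(x_d)\sim\frac\eta l,\qquad E(x_b),\,E(x_d)\le\frac r{8w^2}\ll\frac\eta l\ll\frac1r .
\end{equation}

In $J_\pm(x_d)$, substitute $p=g(x)$. The integrands lie in $[0,1]$, and the range of $p$ tends to $(0,1)$. For fixed $p\in(0,1)$,
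\begin{equation}\label{lim}
rx\to-\ln(1-p),\qquad r(x-G(x))\to p,\qquad rU(x)\to p+(1-p)\ln(1-p)>0 .
\end{equation}

(2) \emph{The constant $J_+$.} By definition, $\epsilon\hat y^{\,l}\le l\,(x-G(x)+2/w+E(x_d))=\beta p+o(1)$. Hence
\[
f(\hat y)=\epsilon^{1/l}(\epsilon\hat y^{\,l})^{1-1/l}\le\beta p+o(1),
\]
and $\limsup J_+(x_d)\le\int_0^1\beta p\,dp=\beta/2$.

(3) \emph{The constant $J_-$.} First, $f(y^-)\le f(p)\to0$. Fix $p'\in(0,p)$ and define $y_1$ by $f(y_1)=\beta p'$. Then $y_1\to1$, and by (\ref{lim}),
\[
r\Psi(x,y_1)=r(x-G(x))-rx(1-y_1)-\frac rl\,y_1f(y_1)\longrightarrow p-p'>0 .
\]
Also $r\Psi(x,p)=rU(x)$ has a positive limit. As $\Psi$ is concave in $y$, the function $r\Psi(x,\cdot)$ is eventually bounded below on $[p,y_1]$ by a positive constant. We have $r|\Psi-\Psi_w|\le r/(w-1)\to0$ and $rU(x_d)\to0$. So eventually $\Psi_w(x,\cdot)>U(x_d)$ on $[p,y_1]$, which means $f(y^+)>\beta p'$. Letting $p'\uparrow p$ and applying Fatou's lemma gives $\liminf J_-(x_d)\ge\beta/2$.

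(4) \emph{Conclusion.} The value $U(x_b)$ is the maximum of $U$ on $[0,x_d]$, so $rU(x_b)$ stays away from $0$ by (\ref{lim}). Hence $w(U(x_b)-E(x_b))\to\infty$, while $J_+(x_b)\le1$. The condition of Theorem~\ref{th3} at $x_b$ thus eventually holds for every $T\ge1$. Theorems~\ref{th2} and~\ref{th3} now give
\[
\frac{J_-(x_d)}{wU(x_d)}-1\le T^*\le\frac{J_+(x_d)}{w\,(U(x_d)-E(x_d))}+1 .
\]
Multiply by $wU(x_d)$, which tends to $0$. By (\ref{gap}) and steps (2) and (3), the quantities $J_-(x_d)$, $J_+(x_d)$ and $T^*w\eta/l$ all tend to $\beta/2$. \qed

\begin{thebibliography}{99}
\bibitem{FZ} A.~J. Felstr\"om and K.~S. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.
\bibitem{KRU11} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.
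\bibitem{YJNP} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of threshold saturation for coupled scalar recursions,'' in \emph{Proc. Int. Symp. Turbo Codes and Iterative Information Processing}, 2012.
\bibitem{KRU15} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' \emph{IEEE Trans. Inf. Theory}, 2015, arXiv:1208.5273.
\bibitem{AST} V.~Aref, L.~Schmalen, and S.~ten Brink, ``On the convergence speed of spatially coupled LDPC ensembles,'' in \emph{Proc. 51st Allerton Conf.}, 2013, arXiv:1307.3780.
\bibitem{CFMZ} F.~Caltagirone, S.~Franz, R.~Morris, and L.~Zdeborov\'a, ``Dynamics and termination cost of spatially coupled mean-field models,'' \emph{Phys. Rev. E}, 2014, arXiv:1310.2121.
\bibitem{EM} R.~El-Khatib and N.~Macris, ``The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, 2018, arXiv:1701.04318.
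\bibitem{ISUW} A.~R. Iyengar, P.~H. Siegel, R.~L. Urbanke, and J.~K. Wolf, ``Windowed decoding of spatially coupled codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, 2013.
\bibitem{SGB} R.~Sokolovskii, A.~Graell i Amat, and F.~Br\"annstr\"om, ``Finite-length scaling of SC-LDPC codes with a limited number of decoding iterations,'' arXiv:2203.08880, 2022.
\bibitem{PCWY} Q.~Peng, D.~Chang, G.~Wang, and G.~Yan, ``On the convergence speed of spatially coupled LDPC ensembles under window decoding,'' arXiv:2507.06635, 2025.
\bibitem{EMRU} R.~El-Khatib, N.~Macris, T.~Richardson, and R.~Urbanke, ``Displacement convexity in spatially coupled scalar recursions,'' arXiv:1701.04651, 2017.
\bibitem{BN} H.~Berestycki and L.~Nirenberg, ``On the method of moving planes and the sliding method,'' \emph{Bol. Soc. Brasil. Mat.}, vol.~22, 1991.
\end{thebibliography}

\end{document}
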